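\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\df}{\operatorname{df}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\rf}{\hat f^{\mathrm{RF}}}

\title{When Randomization Maximizes Overfitting\\ in Greedy Model Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
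Feature subsampling is commonly viewed as a regularizer that is most useful when the signal is weak. Chen, Klusowski, Tan, and Yu made this precise for forward selection with orthogonal features. If its degrees of freedom are concave in the number of steps, then subsampling cannot increase them. They left correlated designs and random forests open. We show that the guarantee fails in both settings, already for pure noise, and we determine by how much. We construct a design on which forward selection has concave degrees of freedom, at most $k+1$ after $k$ steps. For every fixed subsampling ratio in $(0,1)$ and growing $k$, the ensemble has degrees of freedom and variance $(2+o(1))k\log(p/k)$, the most that least squares on $k$ selected features can have. For fixed $k\geq2$, both are asymptotically strictly decreasing in the ratio, which reverses the orthogonal result. With a signal present, a logarithmic loss survives optimal tuning of $k$. We also construct covariates on which bagged trees with $k$ splits have about $k$ degrees of freedom or fewer, whereas a random forest with $m$ candidates per node has nearly $2k\log m$, and its variance is larger by a factor of order at least $\log m$.
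\end{abstract}

\section{Introduction}

The random forest (RF) of \citet{breiman2001} differs from bagging \citep{breiman1996} in one respect. Each node searches only $m$ of the $p$ features, drawn at random. The usual explanation of its success is that this restriction decorrelates the trees and so lowers the variance of their average \citep{hastie2009}.

\citet{mentch2020} recast the explanation as regularization. In their experiments, lowering $m$ lowers the degrees of freedom of forests with a given number of leaves, and likewise of an ensemble version EFS($k,m$) of $k$ step forward selection FS($k$). For ensembles of least squares fits on features chosen without regard to the response, the effect resembles a ridge penalty \citep{lejeune2020}.

Later work has refined this account along two lines. The empirical line finds that subsampling can move bias in either direction, but keeps the conclusion about variance \citep{liu2025,revelas2025}. In the simulations of \citet{revelas2025}, noise and correlation between features both favor forests over bagging. The theoretical line treats response dependent selection directly. \citet{ma2026} prove that subsampling gives stability under removal of a feature. \citet[Theorem~4.2]{chen2025} prove that, for orthogonal features, the degrees of freedom of EFS($k,m$) are nondecreasing in $m$ whenever those of FS($j$) are concave in $j$. They verify concavity for pure noise and weak signals and deduce an improvement in prediction error. Their counterexample to monotonicity uses a strong signal, for which concavity fails. They leave open the extensions to correlated designs and to forests with bootstrap sampling.

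We ask how much of this guarantee can survive those extensions. The most favorable case for regularization is a response consisting of pure noise, and most of our results concern that case.
\begin{itemize}
\item There is a design on which the degrees of freedom of FS($j$) are concave and at most $j+1$, while the degrees of freedom and variance of EFS($k,m$) are $(2+o(1))k\log(p/k)$ as $k\to\infty$ and $m/p\to\gamma\in(0,1)$. No design gives more. The same design serves all $k$ and $\gamma$.
\item For fixed $k\geq2$, we compute both limits on this design. They are strictly \emph{decreasing} in $\gamma$. The excess degrees of freedom over FS are the largest possible for $k=2$, and within a factor of two of the largest possible for every $k$.
\item For a suitable signal on this design, EFS with its best $k$ has prediction error at least $(\frac12-o(1))\log p$ times that of FS with its best $k$.
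\item For trees grown best first, with or without the bootstrap, passing from bagging to a random forest can multiply both degrees of freedom and variance by a factor of order $\log p$. This includes the common defaults $m\approx p/3$ and $m\approx\sqrt p$.
\end{itemize}
We know of no earlier result in which feature subsampling increases the degrees of freedom of these procedures by an unbounded factor under pure noise.

Both constructions use a large family of nearly identical features. Until one member is selected, the family offers essentially one direction. Afterward, the differences between its members offer many directions in which to fit noise. We add features that score slightly higher than the family at every step of the greedy path, so that greedy search stays out of it. Randomized search enters it the first time the greedy choice is missing from the candidate set.

\section{Preliminaries}

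\subsection{Setup and notation}

We use the fixed design model $y_i=f(\mathbf x_i)+\varepsilon_i$, $1\leq i\leq n$, with $\mathbf x_i\in\R^p$ and independent $\mathcal N(0,\sigma^2)$ errors. \emph{Pure noise} means $f=0$. We write $[p]=\{1,\ldots,p\}$, use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and denote orthogonal projections by $P$.

\subsection{Algorithms}

\paragraph{Forward selection and its ensemble.}
The definitions are those of \citet{chen2025}. The score of an unselected column $x$ is $|\langle y,Qx\rangle|/|Qx|$, where $Q$ projects off the selected columns, and is zero if $Qx=0$. FS adds a column of largest score, with ties broken by a fixed order. Its least squares fit after $k$ steps is $\hat f_{k,p}$. A \emph{randomized run} instead maximizes the score over a fresh uniform sample of $m$ unselected columns at each step, or over all of them if fewer remain. The estimator EFS($k,m$), written $\hat f_{k,m,p}$, is the expected fit of a run of $k$ steps given the response.

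\paragraph{Random forests.}
The observation weights of a tree are either all one or the counts in a bootstrap sample of size $n$. Each node receives an independent uniform set of $m$ candidate features and may be split at any threshold of a candidate that leaves positive weight on both sides. The \emph{gain} of a split is the decrease in weighted residual sum of squares. The tree grows best first, making the available split of largest gain among all terminal nodes, with ties broken by a fixed order. It stops after $k$ splits or when no split is available, and it predicts weighted leaf means. The forest $\rf_{k,m,p}$ is the expected tree given the response. Thus $m=p$ gives bagging, or a single greedy tree if there is no bootstrap.

\subsection{Degrees of freedom and prediction error}

For an estimator $\hat f$, put
\[
\df(\hat f)=\frac1{\sigma^2}\sum_{i=1}^n\operatorname{Cov}\big(y_i,\hat f(\mathbf x_i)\big),\qquad
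R(\hat f)=\frac1{\sigma^2}\sum_{i=1}^n\E\big[(\hat f(\mathbf x_i)-f(\mathbf x_i))^2\big].
\]
All our estimators are odd functions of the response. Under pure noise they are therefore unbiased, and $R$ is their total variance in units of $\sigma^2$. Least squares on $k$ independent columns chosen in advance then has $\df=R=k$. Any excess is a cost of search \citep{tibshirani2015}.

\section{Properties of \texorpdfstring{EFS($k,m$)}{EFS(k,m)} paths}

\subsection{Bounds for every design}

Let $\tau$ be the first step at which the column chosen by FS is absent from the candidate set of a randomized run, with $\tau=\infty$ if this never happens. The run agrees with FS before step $\tau$. For every design and response,
\begin{equation}\label{eq:tau}
\Pb(\tau>l\mid y)=\prod_{i=0}^{l-1}\min\Big\{1,\frac m{p-i}\Big\},
\end{equation}
so $\tau$ is independent of $y$. This gives a benchmark for our examples.

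\begin{proposition}[Upper bounds]\label{prop:upper}
For every design, under pure noise,
\[
R(\hat f_{k,m,p})\leq\df(\hat f_{k,m,p})\leq U_{k,p},\qquad
\df(\hat f_{k,m,p})-\df(\hat f_{k,p})\leq\big(1-(m/p)^{k-1}\big)U_{k,p},
\]
where $U_{k,p}$ depends only on $k,p$ and equals $(2+o(1))k\log(p/k)$ as $p/k\to\infty$.
\end{proposition}

The first pair of bounds holds for any average of least squares fits on $k$ columns, however they are selected. The second shows that subsampling cannot add degrees of freedom when $k=1$.

\subsection{The design}

For large $p$, put
\[
L=\lceil\log^2p\rceil,\qquad d=\lfloor p/(8L^2)\rfloor,\qquad J=\{L+2,\ldots,d-L-1\}.
\]
Let $n\geq d$ and take orthonormal vectors $e_1,\ldots,e_d\in\R^n$. We read this list from both ends, setting $u_l=e_{l+1}$ on the \emph{left side} and $u_l=e_{d-l}$ on the \emph{right side}, for $0\leq l<d$.

\begin{defn}[Guards and keys]\label{def:design}
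For $\delta>0$, the design $X_p(\delta)$ has the following columns on each side:
\[
\begin{array}{lll}
\text{guards} & u_0\pm2\delta^lu_l, & 1\leq l\leq d-1,\\[2pt]
\text{keys} & u_0\pm\delta^lu_l+\delta^{d+1}e_j,\quad & 1\leq l\leq L,\ j\in J.
\end{array}
\]
Each guard appears once and each key at least $L$ times. This needs at most $4d+4L^2d\leq p$ columns, and the rest are further copies of keys. We call $l$ the \emph{level} and $j$ the \emph{tag}. Keys with the same side, level, and sign form a \emph{family}.
\end{defn}

Normalizing the columns changes none of the fits. The columns have the same span as $e_1,\ldots,e_d$. When working with this design, we identify the span with $\R^d$ and let $y\in\R^d$ denote the coordinates of the response divided by $\sigma$.

\subsection{Limiting paths}

As $\delta\downarrow0$, the selections stabilize and the fits converge (Section~\ref{sec:proof_paths}). Two simple procedures describe the limit.

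The first starts with the interval $[d]$ and repeatedly removes the endpoint $i$ with the larger $|y_i|$. Let $I_k$ contain the first $k$ indices removed, and let $P_{I_k}$ project onto those coordinates.

The second starts with $S_1=\{\arg\max_{j\in J}y_j\}$. It obtains $S_{r+1}$ by adding the $j\in J\setminus S_r$ for which $y_j$ is farthest from the mean $\bar y_{S_r}$. Starting from the minimizer gives the same $S_r$ for $r\geq2$. Put
\[
\cD_r=\operatorname{span}\{e_i-e_j:i,j\in S_r\},\qquad h_r=(P_{\cD_{r+1}}-P_{\cD_r})y.
\]
The vectors $h_r$ are orthogonal. Let $t_k$ be the largest $t\geq0$ such that $J$ contains $k$ indices with $y_j\geq t$ and $k$ indices with $y_j\leq-t$, or zero if there is no such $t$. For $r<k$, one index of each kind lies outside $S_r$, so
\begin{equation}\label{eq:h}
|h_r|^2=\frac r{r+1}\max_{j\in J\setminus S_r}(y_j-\bar y_{S_r})^2\geq\frac r{r+1}\,t_k^2.
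\end{equation}
Call a run \emph{regular for $k$ steps} if $\tau\leq L$ and each of its first $k$ candidate sets contains a copy of every key of which no copy has yet been selected.

\begin{lemma}[Limiting paths]\label{lem:paths}
For almost every $y$, the following hold in the limit $\delta\downarrow0$.
\begin{enumerate}[label=(\alph*)]
\item For $k\leq d-1$, the fit of FS($k$) is $P_{I_k}y$.
\item If $\max_{i\notin J}y_i^2<t_k^2/2$, the fit of a run that is regular for $k$ steps is
\[
P_{I_{\min\{\tau,k\}}}y+\sum_{r=1}^{k-\tau}h_r.
\]
If also $\tau\leq k$, the span of its selected columns contains $\cD_{k-\tau+1}$.
\end{enumerate}
\end{lemma}

Thus FS effectively chooses between two directions at every step. From step $\tau$ onward, a randomized run chooses among $p^{1-o(1)}$ directions. Different runs find the same vectors $h_r$, so averaging does not remove them.

\section{Main results}

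\subsection{Degrees of freedom and variance}

Put $\psi_r=(r+1)/r$ for odd $r$ and $\psi_r=r/(r+1)$ for even $r$.

\begin{theorem}[Reversal under pure noise]\label{thm:main}
For every large $p$ there is $\delta_p>0$ such that $X_p(\delta_p)$ has the following properties under pure noise. In (b) and (c), $p\to\infty$ and $m/p\to\gamma$ for any $\gamma\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item The sequence $j\mapsto\df(\hat f_{j,p})$ is concave on $\{0,\ldots,p\}$, and $R(\hat f_{j,p})=\df(\hat f_{j,p})\leq j+1$.
\item For every fixed $k\geq2$,
\[
\frac{\df(\hat f_{k,m,p})}{2\log p}\to\sum_{r=1}^{k-1}\psi_r(1-\gamma^{k-r}),\qquad
\frac{R(\hat f_{k,m,p})}{2\log p}\to\sum_{r=1}^{k-1}\psi_r(1-\gamma^{k-r})^2.
\]
\item If $k\to\infty$ and $k\leq p^\alpha$ for a fixed $\alpha<1$, then
\[
\df(\hat f_{k,m,p})\sim R(\hat f_{k,m,p})\sim2k\log(p/k).
\]
\end{enumerate}
\end{theorem}

Part (a) is the concavity hypothesis of \citet[Theorem~4.2]{chen2025}, while both limits in (b) are strictly decreasing in $\gamma$. Part (c) applies even when each step withholds only one percent of the features. Comparison with Proposition~\ref{prop:upper} gives the worst case over designs.

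\begin{corollary}[Largest possible increase]\label{cor:worst}
Let $G_{k,m,p}$ be the supremum of $\df(\hat f_{k,m,p})-\df(\hat f_{k,p})$ under pure noise, over all $n$ and all designs with $p$ columns. Let $p\to\infty$ and $m/p\to\gamma\in(0,1)$. Then
\[
G_{2,m,p}\sim4(1-\gamma)\log p,\qquad G_{k,m,p}\sim2k\log(p/k)\quad\text{for $k$ as in Theorem~\ref{thm:main}(c)}.
\]
For every fixed $k\geq2$,
\[
1-o(1)\leq\frac{G_{k,m,p}}{k(1-\gamma^{k-1})\log p}\leq2+o(1).
\]
All three statements remain true if the supremum is restricted to designs on which the degrees of freedom of FS are concave.
\end{corollary}

Over orthogonal designs the corresponding supremum is at most zero. Over general designs and for growing $k$, concavity does not even lower its leading constant.

\subsection{Prediction error after tuning}

Under pure noise, one could avoid the damage by taking $k=0$. With a signal, no choice of $k$ need be satisfactory.

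\begin{theorem}[Loss at every stopping time]\label{thm:tuned}
One can choose $\delta_p$ in Theorem~\ref{thm:main} so that the following also holds. If the mean vector is $\sigma\sqrt{(\log p)/2}\,(e_1+\cdots+e_L)$ and $m/p\to\gamma\in(0,1)$, then
\[
\min_{0\leq k\leq p}R(\hat f_{k,p})\leq(1+o(1))L,\qquad
\min_{0\leq k\leq p}R(\hat f_{k,m,p})\geq\big(\tfrac12-o(1)\big)L\log p.
\]
\end{theorem}

Here FS collects the signal coordinates in order. A randomized run soon reaches noise directions that outscore them. It must then either stop without the signal or fit a great deal of noise.

\section{The same mechanism in random forests}

Trees differ from FS because their available splits depend on the partition, and the bootstrap adds a second source of averaging. Neither difference prevents the reversal. The next example has one ordinal feature and $p-1$ binary features.

\begin{theorem}[Forests versus bagging]\label{thm:forest}
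Fix $\eta,\alpha\in(0,1)$, and let $k=k_p\to\infty$ with $\log k=o(\log p)$. There are finitely supported distributions $\mu_p$ on $\mathbb Z\times\{0,1\}^{p-1}$ and a constant $\kappa=\kappa(\eta,\alpha)>0$ with the following property. Suppose the rows of the design lie in the support of $\mu_p$, their empirical distribution tends to $\mu_p$, and the response is pure noise. Let $n\to\infty$ and then $p\to\infty$. With or without the bootstrap,
\begin{enumerate}[label=(\alph*)]
\item $\df(\rf_{k,p,p})\leq(1+o(1))k$ and $R(\rf_{k,p,p})\leq(2+o(1))k$;
\item for every sequence $m\geq p^\alpha$ with $k(1-m/p)\to\infty$,
\[
\df(\rf_{k,m,p})\geq(2-\eta-o(1))k\log m,\qquad R(\rf_{k,m,p})\geq\kappa k\log m.
\]
\end{enumerate}
Conversely, for $m\geq p^\alpha$ and any distributions under which each feature takes $p^{o(1)}$ values, $\df(\rf_{k,m,p})\leq(2+o(1))k\log m$ and $R(\rf_{k,m,p})\leq(4+o(1))k\log m$.
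\end{theorem}

An IID sample from $\mu_p$ meets the condition on the design almost surely. Given such a design, $\sigma^2R/n$ is also asymptotic to the mean squared error at a new point drawn from $\mu_p$.

In the construction, each binary feature is a slightly corrupted copy of the last threshold of the ordinal feature. The other thresholds accumulate geometrically toward that one, and with high probability one of them has a larger gain than any binary feature. A greedy tree therefore approaches the last threshold without reaching it. A randomized tree reaches it as soon as the ordinal feature is withheld, and can then split on the corruptions.

\section{Further comparisons}

\paragraph{Escaping local minima.}
\citet{liu2025} observed that subsampling can find structure that greedy search misses. \citet[Proposition~6.1]{chen2025} proved that it can lower the training error of individual runs for one noiseless response, using a pair of correlated features that is useful only jointly. Our examples build on that mechanism. The additional requirement is that one design must produce the effect for nearly every realization of isotropic noise. The improved training fit is then entirely overfitting.

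\paragraph{Other failures of monotonicity.}
Degrees of freedom can increase under a tighter constraint or a heavier penalty \citep{kaufman2014,janson2015}. The increase under subsampling in \citet[Proposition~4.1]{chen2025} can exceed ours in size, but it requires a diverging signal to noise ratio. Proposition~\ref{prop:upper} gives the ceiling when there is no signal.

\paragraph{Selection bias in trees.}
Greedy splitting favors features with many thresholds \citep{strobl2007}. For a single split under pure noise, \citet{durst2026} prove that a block of perfectly correlated features competes as one feature. Theorem~\ref{thm:forest} uses both effects, together with the fact that a nearly perfectly correlated block stops acting as one feature after a member is used.

\paragraph{Collinearity is necessary.}
Let $2k\leq p$, and let $\lambda$ be the smallest eigenvalue of any $2k\times2k$ principal submatrix of the normalized Gram matrix. \citet{das2011} show that FS($k$) explains at least a fraction $1-e^{-\lambda}$ of the sum of squares explained by any $k$ columns. Under pure noise this gives $\df(\hat f_{k,m,p})\leq\df(\hat f_{k,p})/(1-e^{-\lambda})$. An unbounded ratio therefore requires $\lambda\to0$.

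\section{Discussion}

Weak signal and concavity do not make feature subsampling a regularizer on general designs. It can turn a search that costs at most one extra degree of freedom into one that attains the worst case cost of exhaustive search. Any extension of the orthogonal guarantee to correlated features or to forests needs an assumption on the design.

Our examples are extremal and say nothing about how often the effect occurs in practice. The linear design has repeated columns, and we give no quantitative bound on $\delta_p$ or on the sample size in Theorem~\ref{thm:forest}. That theorem concerns best first trees with a limited number of leaves, not fully grown trees. The exact constant in Corollary~\ref{cor:worst} for fixed $k\geq3$ and the best constant for the variance of a forest remain open.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
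\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

Throughout, we take $\sigma=1$.

\subsection{Proof of Proposition \ref{prop:upper}}

We begin with a standard maximal inequality.

\begin{lemma}\label{lem:max}
Let $z$ be a standard Gaussian vector, let $P_1,\ldots,P_K$ be fixed projections of rank at most $r$, where $r\geq1$, and put $V=\max_i|P_iz|^2$. For $0<t<1$ and an absolute constant $C$,
\[
\E V\leq\frac{2\log K+r\log(1/t)}{1-t},\qquad \E V^2\leq C(r+\log K)^2.
\]
\end{lemma}

\begin{proof}
The $\chi^2$ moment generating function gives $\E e^{(1-t)V/2}\leq Kt^{-r/2}$, and Jensen's inequality gives the first bound. With $t=1/2$, Markov's inequality gives $\Pb(V>4\log K+2r\log2+x)\leq e^{-x/4}$, which implies the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Let $V$ be the maximum of $|P_My|^2$ over sets $M$ of $k$ columns. Since $\binom pk\leq(ep/k)^k$, Lemma~\ref{lem:max} gives
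\[
\E V\leq U_{k,p}:=\inf_{0<t<1}\frac{2k\log(ep/k)+k\log(1/t)}{1-t},
\]
and $U_{k,p}$ has the stated asymptotics. The fit $g$ of one run is a projection of $y$, so $\langle y,g\rangle=|g|^2\leq V$. Hence
\begin{equation}\label{eq:identities}
\df(\hat f_{k,m,p})=\E|g|^2,\qquad R(\hat f_{k,m,p})=\E\big|\E[g\mid y]\big|^2\leq\E|g|^2.
\end{equation}
If $\tau\geq k$, the run agrees with FS for $k-1$ steps and its last score is at most that of FS. Its squared fitted norm is then no larger. Otherwise the excess is at most $V$. By \eqref{eq:tau}, the event $\tau<k$ is independent of $V$ and has probability at most $1-(m/p)^{k-1}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:paths}}\label{sec:proof_paths}

We first make the limit precise. Fix $p$ and $y$. For each set $M$ of columns, $P_M$ is a bounded rational function of $\delta$ for small $\delta>0$. It therefore converges to a projection $P_M^0$ of rank at most $|M|$, which does not depend on $y$. The squared scores $|P_{M\cup\{j\}}y|^2-|P_My|^2$ are also rational. Each of the finitely many comparisons between them thus has the same outcome for all small $\delta$, and the law of a run is eventually independent of $\delta$. Its \emph{limiting fit} is $g=P_M^0y$, where $M$ is the selected set. All fits have norm at most $|y|$. By dominated convergence, $\df$ and $R$ tend to the corresponding quantities for $\E[g\mid y]$, for any fixed mean.

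We discard the null set where a coordinate of $y$ vanishes or a tie occurs in the definition of some $I_k$ or $S_r$. In this subsection, implicit constants may depend on $p$ and $y$.

\paragraph{Residual columns.}
Write $v(l,c)=u_0+c\delta^lu_l$. Let $Q$ project off the left vectors $v(l,c_l)$ for $1\leq l\leq a$, where $c_l\in\{\pm1,\pm2\}$, and off similar right vectors at levels $1,\ldots,b$. Assume $a+b\leq d-2$, so that the two collections involve disjoint coordinates. Within $\operatorname{span}(u_0,\ldots,u_a)$, the left vectors span the hyperplane with unit normal
\[
\nu=\rho\Big(u_0-\sum_{l=1}^a\frac{u_l}{c_l\delta^l}\Big),\qquad \rho>0.
\]
Here $\rho\asymp\delta^a$ and $\nu\to\pm u_a$. For left vectors we obtain
\begin{equation}\label{eq:residual}
Qv(l,c)=\begin{cases}\rho(1-c/c_l)\nu,&l\leq a,\\ \rho\nu+c\delta^lQu_l,&l>a.\end{cases}
\end{equation}
Unless $l\leq a$ and $c=c_l$, this residual has norm of order $\delta^a$ and direction tending to $\pm u_a$. Adding a tag changes its direction by $O(\delta^{d+1-a})=O(\delta^3)$. The right side is symmetric.

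\paragraph{The greedy path.}
Suppose the selected columns are guards, one at each left level up to $a$ and each right level up to $b$. By \eqref{eq:residual}, every eligible left column has score tending to $|y_{a+1}|$, and every eligible right column has score tending to $|y_{d-b}|$. FS therefore selects from the side with the larger endpoint, and its limiting fit acquires that coordinate. Say this is the left side.

If $a+b\leq d-3$, then $Qu_{a+1}=u_{a+1}$, and this vector is orthogonal to $\nu$. An eligible left column of level $l$ and coefficient $c$ has score
\begin{equation}\label{eq:score}
|\langle y,\nu\rangle|+\one(l=a+1)\,c\,\frac{\delta^{a+1}}\rho\operatorname{sgn}(\langle y,\nu\rangle)\,y_{a+2}+O(\delta^2).
\end{equation}
Since $\delta^{a+1}/\rho\asymp\delta$, the best column is the guard of level $a+1$ whose sign makes the middle term positive. If $a+1\leq L$, the keys of the same level and sign come next, strictly ahead of all other columns. By induction, FS selects guards in level order for $d-2$ steps. The preceding paragraph also covers step $d-1$, which proves (a).

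\paragraph{The first departure.}
If $\tau>k$, part (b) follows from (a). Otherwise, consider step $\tau\leq L$ of a regular run, and again suppose the left side wins. The best guard has no other copy and is absent, while all keys are present. By \eqref{eq:score}, the run selects a key $v+\delta^{d+1}e_j$, where $v=v(a+1,\pm1)$ has the favorable sign. The selected guards and $w=Qv$ vanish on $J$. The scores in this family are therefore
\[
\frac{|\langle y,w\rangle+\delta^{d+1}y_j|}{(|w|^2+\delta^{2d+2})^{1/2}},\qquad j\in J,
\]
and the selected tag maximizes or minimizes $y_j$ over $J$.

\paragraph{Subsequent steps.}
Suppose all selections from step $\tau$ onward lie in this family, with a set $S$ of $r<k$ distinct tags. Put $\bar e=r^{-1}\sum_{j\in S}e_j$ and $\cD=\operatorname{span}\{e_i-e_j:i,j\in S\}$. The selected span is the orthogonal sum of the span of the guards, $\cD$, and the line through $w+\delta^{d+1}\bar e$. Let $Q_S$ project off this span, and let $Q'$ project off the guards and $v$. Since $|w|\asymp\delta^a$, $a<L$, and $d\geq2L$,
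\begin{equation}\label{eq:QS}
Q_S=Q'-P_\cD+O(\delta^{L+1}).
\end{equation}

Let $x$ be an eligible column outside the family. Its coordinates in $J$ are $O(\delta^{L+1})$, so $Q_Sx=Q'x+O(\delta^{L+1})$. Formula \eqref{eq:residual} applies to $Q'$, with at most $L$ levels on each side. Thus $|Q'x|$ is at least of order $\delta^L$, and the score of $x$ tends to $|y_i|$ for an endpoint $i$ of $[d]\setminus I_\tau$. This index lies outside $J$.

Within the family, a copy of a selected key has score zero. For $j\notin S$, the vector $v+\delta^{d+1}\bar e$ lies in the selected span, so
\[
\delta^{-d-1}Q_S(v+\delta^{d+1}e_j)=Q_S(e_j-\bar e)\longrightarrow e_j-\bar e.
\]
The squared score tends to $r(y_j-\bar y_S)^2/(r+1)$. As in \eqref{eq:h}, the largest of these is at least $t_k^2/2$, which exceeds $\max_{i\notin J}y_i^2$. Regularity makes the best key available, so it is selected. By induction, the tag set is $S_r$ whenever it has $r\geq2$ elements. After step $k$ it has $k-\tau+1$ elements, and \eqref{eq:QS} gives
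$I-Q_S\to P_{I_\tau}+P_{\cD_{k-\tau+1}}$. Since $\cD_1=\{0\}$, this proves (b).\qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:worst}}

For each $p$ there are finitely many pairs $(k,m)$. We choose $\delta_p$ so small that every $\df$ and $R$ is within one of its limit as $\delta\downarrow0$, both under pure noise and under the mean in Theorem~\ref{thm:tuned}. We also require it to preserve the finitely many strict inequalities in the next proof. It then suffices to study limiting fits.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\xi_1=y_1^2$ and $\xi_2=y_d^2$, and let $\xi_{j+2}$ be the squared coordinate at the new endpoint exposed by the $j$th removal. Each new index is determined by earlier values and has not been inspected. Hence $\xi_1,\ldots,\xi_d$ are independent $\chi_1^2$ variables. For $j\leq d-1$, the first $j$ removals take all of $\xi_1,\ldots,\xi_{j+1}$ except the smallest. With $F$ the $\chi_1^2$ distribution function, Lemma~\ref{lem:paths}(a) gives
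\[
\lim_{\delta\downarrow0}\df(\hat f_{j,p})=j+1-a_{j+1}<j+1,\qquad a_j=\E\min_{i\leq j}\xi_i=\int_0^\infty(1-F(t))^j\,dt.
\]
For $1\leq j\leq d-1$, the $j$th limiting increment is $1+\int_0^\infty F(1-F)^j\,dt$. This exceeds one and is strictly decreasing in $j$.

For every $\delta>0$ and $j\geq d$, FS($j$) fits $y$ exactly, since it adds a direction whenever the residual is nonzero. Its degrees of freedom are then $d$. Thus the $d$th increment tends to $a_d\in(0,1)$, and all later increments are exactly zero. The strict inequalities persist for small $\delta$, proving concavity and the bound. Finally, $R=\df$ for FS by \eqref{eq:identities}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
At any step, $L$ given eligible columns are all missed with probability at most $(1-m/p)^L$. A union bound over keys and steps, together with \eqref{eq:tau}, gives
\begin{equation}\label{eq:regular}
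\Pb(\text{not regular for $k$ steps}\mid y)\leq\Big(\frac m{p-L}\Big)^L+p^2\Big(1-\frac mp\Big)^L=o(1/p).
\end{equation}
Put $H=2\log(p/k)$, which is of order $\log p$. Since $\log(|J|/k)\sim\log(p/k)$, Gaussian tail estimates and Chebyshev's inequality for the numbers of exceedances give $t_k^2/H\to1$ in probability. Also $\E\max_{i\notin J}y_i^2=O(\log L)=o(H)$. Lemma~\ref{lem:paths}(b) therefore applies with probability tending to one.

Let $g$ be the limiting fit of a run, and define
\[
g^\circ=\sum_{r=1}^{k-1}\one(\tau\leq k-r)h_r,\qquad \pi_r=\Pb(\tau\leq k-r).
\]
When the lemma applies, $|g-g^\circ|^2\leq k\max_{i\notin J}y_i^2$. In all cases, $|g|^2\leq\max_{|M|=k}|P_M^0y|^2$, and $|g^\circ|^2$ is at most the sum of the $k$ largest $y_i^2$. By Lemma~\ref{lem:max}, both squared norms have second moment $O(k^2H^2)$. The Cauchy--Schwarz inequality on the exceptional event now gives $\E|g-g^\circ|^2=o(kH)$. Since $\tau$ is independent of $y$ and the $h_r$ are orthogonal, \eqref{eq:identities} yields
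\begin{equation}\label{eq:expansion}
\begin{aligned}
\df(\hat f_{k,m,p})&=\sum_{r=1}^{k-1}\pi_r\,\E|h_r|^2+o(kH),\\
R(\hat f_{k,m,p})&=\sum_{r=1}^{k-1}\pi_r^2\,\E|h_r|^2+o(kH).
\end{aligned}
\end{equation}

If $k\to\infty$, then $\pi_r\to1$ uniformly over $r\leq k-\sqrt k$. By \eqref{eq:h}, the second sum is at least $(1-o(1))kH$. Proposition~\ref{prop:upper} completes (c).

If $k$ is fixed, then $\pi_r\to1-\gamma^{k-r}$. Each new tag has the largest or smallest remaining value, so $|y_j|/\sqrt H\to1$ in probability for $j\in S_k$. By induction, the following hold with probability tending to one. For even $r$, the signs in $S_r$ are balanced and $\bar y_{S_r}=o(\sqrt H)$. For odd $r$, we have $|\bar y_{S_r}|=(1/r+o(1))\sqrt H$, and the next value has the opposite sign. Thus \eqref{eq:h} gives $|h_r|^2/H\to\psi_r$ in probability. The second moment bound gives convergence of expectations, and \eqref{eq:expansion} proves (b).
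\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
The upper bounds follow from Proposition~\ref{prop:upper}. The two asymptotic equalities then follow from Theorem~\ref{thm:main}, since $\psi_1=2$. For fixed $k$, note that $\psi_1+\cdots+\psi_r\geq r$ and that $1-\gamma^{k-r}$ decreases in $r$. Summation by parts and concavity of $l\mapsto1-\gamma^l$ give
\[
\sum_{r=1}^{k-1}\psi_r(1-\gamma^{k-r})\geq\sum_{l=1}^{k-1}(1-\gamma^l)\geq\sum_{l=1}^{k-1}\frac l{k-1}(1-\gamma^{k-1})=\frac k2(1-\gamma^{k-1}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:tuned}}

Write $y=\beta+z$, where $z$ is standard Gaussian, $\beta=b(e_1+\cdots+e_L)$, and $b^2=\frac12\log p$.

If $|z_i|<b/2$ for all $i\in[L]\cup\{d\}$, then $I_L=[L]$, and the limiting loss of FS($L$) is $\sum_{i\leq L}z_i^2$. This event fails with probability $O(Lp^{-1/16})$. The loss is always at most $|\beta|^2+\sum_{i\notin J}z_i^2$, whose second moment is polynomial in $\log p$. The limiting risk is therefore at most $L+o(1)$.

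For the ensemble, put $K=\lfloor p^{1/4}\rfloor$, so that $t_K^2/\log p\to3/2$ in probability. With probability tending to one,
\[
\max_{i\notin J}y_i^2\leq0.6\log p,\qquad t_K^2\geq1.4\log p,\qquad |y|^2\leq p.
\]
Fix such a $y$, and let $\bar g=\E[g\mid y]$ be the limiting ensemble fit after $k$ steps. By \eqref{eq:regular}, runs that are not regular for $K$ steps contribute $o(1)$ to $\bar g$ in norm, uniformly in $k$.

Suppose $k\leq K$. By Lemma~\ref{lem:paths}(b), coordinate $i\leq L$ of a regular fit is either $0$ or $y_i$, and it is $0$ if $\tau<i$. For $\sqrt L\leq i\leq L$, we get $|\bar g_i|\leq|y_i|\,\Pb(\tau\geq\sqrt L)+o(1)=o(b)$. Hence $|\bar g-\beta|^2\geq(1-o(1))Lb^2$.

Suppose $k>K$. Selected spans increase along a run, so the limiting span of every regular run contains $\cD=\cD_{K-L+1}$. Thus $P_\cD\bar g=P_\cD y+o(1)$. Since $P_\cD\beta=0$, \eqref{eq:h} gives
\[
|\bar g-\beta|^2\geq|P_\cD\bar g|^2\geq(1-o(1))(K-L)t_K^2/2,
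\]
which exceeds $Lb^2$ for large $p$. Both bounds are uniform in $k$ and $y$. Taking expectations proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:forest}}

\subsubsection*{The large sample limit}

Let $\mu$ have finite support $\Omega$, whose points we call cells. For $z\in\R^\Omega$, let $\cT(z)$ be the tree grown with weights $\mu_\omega$ and responses $z_\omega/\sqrt{\mu_\omega}$. Put $S(E)=\sum_{\omega\in E}\sqrt{\mu_\omega}z_\omega$. Separating a set $E$ from the rest of a node $\cN$ has gain $\zeta(E)^2$, where
\begin{equation}\label{eq:gain}
\zeta(E)=\frac{S(E)-\mu(E)S(\cN)/\mu(\cN)}{\sqrt{\mu(E)\{1-\mu(E)/\mu(\cN)\}}}.
\end{equation}
Let $P_\cT$ project onto the span of the vectors $(\sqrt{\mu_\omega}\one(\omega\in\cN))_\omega$, with $\cN$ ranging over the leaves. Then $|P_\cT z|^2$ is $S(\Omega)^2$ plus the sum of the gains. For standard Gaussian $z$, define $D(m)=\E|P_{\cT(z)}z|^2$, averaging also over candidate sets.

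\begin{lemma}\label{lem:limit}
Suppose the rows lie in $\Omega$ and their empirical distribution tends to $\mu$. Under pure noise, with or without the bootstrap, $\df(\rf_{k,m,p})\to D(m)$ as $n\to\infty$, and
\[
\frac{D(m)^2}{|\Omega|}\leq\liminf_nR(\rf_{k,m,p})\leq\limsup_nR(\rf_{k,m,p})\leq2D(m).
\]
\end{lemma}

\begin{proof}
Let cell $\omega$ contain $n_\omega$ observations, with weights $w_i$ summing to $W_\omega$. Put
\[
z_\omega=\frac1{\sqrt{n_\omega}}\sum_{i\in\omega}\varepsilon_i,\qquad z^*_\omega=\frac{\sqrt{n_\omega}}{W_\omega}\sum_{i\in\omega}w_i\varepsilon_i.
\]
Let $g_\omega$ be $\sqrt{n_\omega}$ times the prediction of one tree on $\omega$, and let $\bar g=\E[g\mid\varepsilon]$. Then $\df=\E\langle z,g\rangle=\E\langle z,\bar g\rangle$ and $R=\E|\bar g|^2$.

The event that $n_\omega/2\leq W_\omega\leq2n_\omega$ for all $\omega$ fails with exponentially small probability. Since $|g|^2\leq n\max_i\varepsilon_i^2$, its complement is negligible, and we restrict to the event. There $|g|^2\leq4|z^*|^2$, because leaf averaging decreases the weighted norm. Given the weights, the pairs $(z_\omega,z^*_\omega)$ are independent and Gaussian, with
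\[
\operatorname{Var}(z_\omega)=\operatorname{Cov}(z_\omega,z^*_\omega)=1,\qquad \operatorname{Var}(z^*_\omega)=\frac{n_\omega}{W_\omega^2}\sum_{i\in\omega}w_i^2.
\]
The last quantity tends in probability to $s=2$ with the bootstrap and equals $s=1$ without it. Its second moment is bounded, since $\E w_i^4$ is. Hence $\langle z,g\rangle$ and $|g|^2$ are uniformly integrable. Moreover, $(z,z^*)$ converges in law to $(z,\sqrt s\,u)$, where $u$ is standard Gaussian and $\E[z\mid u]=u/\sqrt s$.

Given the candidate sets, the partition is determined by the cell weights and weighted cell means. Splits of disjoint nodes, or different partitions of one node, give nonproportional linear forms in \eqref{eq:gain}. Their gains tie with probability zero, so the partition is locally constant at almost every limit point. It is also invariant under scaling of the response. Thus $(z,g)$ converges in law to $(z,\sqrt sP_{\cT(u)}u)$. It follows that $\df\to D(m)$ and $\E|g|^2\to sD(m)$. Finally, $R\leq\E|g|^2$ by Jensen's inequality, and $\df^2\leq|\Omega|R$ by Cauchy--Schwarz.
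\end{proof}

Suppose each feature takes at most $v$ values. Given the candidate sets at all nodes, there are at most $(kmv)^k$ possible trees, each with at most $k+1$ leaves. If $\log(kv)=o(\log m)$, Lemma~\ref{lem:max} gives $D(m)\leq(2+o(1))k\log m$. With Lemma~\ref{lem:limit}, this proves the last assertion of the theorem.

\subsubsection*{The construction}

Put $\ell=\lceil\log p\rceil$, $N=k\ell$, and $q=\lceil(2e)^{2/\eta}\rceil$. At most $2^\ell q^{(1-\eta/2)\ell}$ words in $[q]^\ell$ agree with a given word in more than $\eta\ell/2$ positions. Since $(q^{\eta/2}/2)^\ell\geq p$, the usual greedy packing argument gives words $c_2,\ldots,c_p$, any two of which agree in at most $\eta\ell/2$ positions. Divide $\{2,\ldots,p\}$ into $k$ blocks as equally as possible, and let $b_j$ be the block of $j$.

The cells, and their masses up to normalization, are
\[
A:\ 1,\qquad B_l:\ \delta^{2l}\quad(l\in[N]),\qquad V_{b,i,c}:\ \delta^{2N+2}\quad(b\in[k],\ i\in[\ell],\ c\in[q]).
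\]
Feature $1$ equals $l$ on $B_l$ and $N+1$ elsewhere. For $j\geq2$, feature $j$ is the indicator of
\[
B_1\cup\cdots\cup B_N\cup V_j,\qquad\text{where }V_j=\bigcup_{i\in[\ell]}V_{b_j,i,c_j(i)}.
\]
There are at most $(q+2)N$ cells. Merging cells with identical feature vectors does not change $D(m)$ and can only lower their number, so we may keep them separate. Normalizing the masses does not affect \eqref{eq:gain}.

Write $z_l$ for the coordinate of $z$ at $B_l$, and extend $z_1,\ldots,z_N$ to an infinite IID sequence. A \emph{segment} is a maximal interval of indices on which this sequence has constant sign, and its \emph{head} is its first index. Segment lengths are IID geometric with mean two and are independent of the magnitudes. Let $T_r$ be the total length of the first $r$ segments, and put $\mathcal E=\{T_k<N\}$. For large $p$, Hoeffding's inequality gives
\begin{equation}\label{eq:E}
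\Pb(\mathcal E^c)=\Pb\big(\operatorname{Bin}(N-1,\tfrac12)<k\big)\leq e^{-(N-1)/8}.
\end{equation}

\subsubsection*{Splits as $\delta\downarrow0$}

Fix $p$ and $z$, with nonzero coordinates of distinct magnitudes. Call the terminal node containing $A$ the \emph{trunk}. Suppose it consists of all cells except $B_1,\ldots,B_{a-1}$, where $a\leq N$. Feature $1$ can separate $E_l=B_a\cup\cdots\cup B_l$ for $a\leq l\leq N$, and feature $j\geq2$ can separate $E_N\cup V_j$. Every such set $E$ has $\zeta(E)\to z_a$. If $l<N$ and $E\supseteq E_{l+1}$, then
\begin{equation}\label{eq:compare}
\zeta(E)-\zeta(E_l)=\delta^{l+1-a}\big(z_{l+1}+O(\delta)\big).
\end{equation}
Indeed, the numerators in \eqref{eq:gain} differ by $\delta^{l+1}z_{l+1}+O(\delta^{l+2})$. The denominators are $\delta^a(1+O(\delta^2))$, and their ratio is $1+O(\delta^{2(l+1-a)})$.

Suppose $a$ is a head whose segment ends at $l<N$. By \eqref{eq:compare}, $E_l$ has larger gain than every smaller set, since $z_{a+1},\ldots,z_l$ share the sign of $z_a$. It has larger gain than every larger set, since $z_{l+1}$ has the opposite sign. We conclude that, \emph{whenever feature $1$ is a candidate, the best split of this trunk removes exactly one segment, with limiting gain $z_a^2$.}

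On a removed node $B_i\cup\cdots\cup B_l$, all binary features are constant. Its splits separate $B_{i'}\cup\cdots\cup B_l$ for $i<i'\leq l$, and \eqref{eq:gain} gives the limiting gain $z_{i'}^2$.

\subsubsection*{The greedy tree}

Let $m=p$. On $\mathcal E$, the limiting gains are therefore produced by the following process, which we define for the infinite sequence. Initially only index $1$ is available. Each of $k$ steps uses the available index $i$ with largest $z_i^2$ and gains that amount. Using a head makes the rest of its segment and the next head available. Let $T$ be the last index of the last segment whose head is used. Then $k\leq T\leq T_k$, and the total gain is at most $\sum_{i\leq T}z_i^2$.

We claim that $T/k\to1$ in probability. The difference $T-k$ counts the unused indices up to $T$. Fix $t>0$. The expected number of $i\leq T_k$ with $z_i^2\leq t$ is $2k\,\Pb(z_1^2\leq t)$. If an unused $i\leq T$ has $z_i^2>t$, every used head beyond $i$ also has square greater than $t$, because $i$ was available when that head was chosen. All such $i$ therefore lie in one string of consecutive segments whose heads, except possibly the first, have square greater than $t$. Among the first $k$ segments, union bounds show that the longest such string has $O_\Pb(\log k)$ segments and that the longest segment has length $O_\Pb(\log k)$. Letting $k\to\infty$ and then $t\downarrow0$ proves the claim.

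By the law of large numbers, $k^{-1}\sum_{i\leq T}z_i^2\to1$ in probability. It is dominated by $k^{-1}\sum_{i\leq T_k}z_i^2$, whose second moment is bounded, so its expectation also tends to one. On $\mathcal E^c$ we use $|P_\cT z|^2\leq|z|^2$, and $|z|^2$ is independent of $\mathcal E$. The reverse Fatou lemma and \eqref{eq:E} give
\begin{equation}\label{eq:greedy}
\limsup_{\delta\downarrow0}D(p)\leq1+(1+o(1))k+(q+2)Ne^{-(N-1)/8}=(1+o(1))k.
\end{equation}

\subsubsection*{The randomized tree}

Let $m$ be as in (b). Each new trunk receives a fresh candidate set, so we may draw the sets $\mathcal V_1,\mathcal V_2,\ldots$ for successive trunks in advance, independently of $z$. Let $\tau$ now be the first index with $1\notin\mathcal V_\tau$. Then
\[
\E[T_{\tau-1}+1]\leq2\,\E\tau=\frac2{1-m/p}=o(k).
\]
Work on $\mathcal E\cap\{T_{\tau-1}+1\leq k\}$, whose probability tends to one. The first $\tau-1$ trunk splits remove the first $\tau-1$ segments. These splits and all possible splits within those segments number $T_{\tau-1}$. The $\tau$th trunk split thus occurs by step $T_{\tau-1}+1$. It uses a binary feature and removes every remaining $B_l$.

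From then on, feature $1$ is constant on the trunk. Each trunk split on a binary feature removes cells $V_{b,i,c}$ from only one block $b$. Before each of the $k$ steps, some block therefore still has all its cells in the trunk. A candidate $j$ in that block separates $V_j$, with limiting gain $Z_j^2$, where
\[
Z_j=\ell^{-1/2}\sum_{\omega\in V_j}z_\omega.
\]
Define
\[
Y=\min_{s,b\in[k]}\ \max\{|Z_j|:j\in\mathcal V_s,\ j\geq2,\ b_j=b\}.
\]
The size of each index set here is hypergeometric, with mean $(1+o(1))m/k$ and variance at most its mean. Since $k^3/m\to0$, Chebyshev's inequality shows that all $k^2$ sizes are at least $m/(2k)$ with probability tending to one. On this event the tree makes all $k$ splits. Because it grows best first, every step after $T_{\tau-1}+1$ has limiting gain at least $Y^2$, whichever node it splits.

Condition on such candidate sets. We use two standard facts \citep{boucheron2013}. The Sudakov--Fernique inequality says that the expected maximum of a centered Gaussian vector is nondecreasing in the variances of its increments. The $Z_j$ have unit variance and correlations at most $\eta/2$, so comparison with independent $\mathcal N(0,1-\eta/2)$ variables gives
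\[
\E\max\{Z_j:j\in\mathcal V_s,\ j\geq2,\ b_j=b\}\geq(1-o(1))\sqrt{(2-\eta)\log m}.
\]
Gaussian concentration says that a $1$-Lipschitz function of $z$, such as this maximum, falls $t$ below its mean with probability at most $e^{-t^2/2}$. Take $t=\sqrt{6\log k}=o(\sqrt{\log m})$ and a union bound over $(s,b)$. Then $Y^2\geq(2-\eta-o(1))\log m$ with probability tending to one. Since $T_{\tau-1}+1=o_\Pb(k)$, Fatou's lemma gives
\begin{equation}\label{eq:random}
\liminf_{\delta\downarrow0}D(m)\geq(2-\eta-o(1))k\log m.
\end{equation}

\subsubsection*{Conclusion}

For each $p$, choose $\delta>0$ so that $D(p)$ exceeds its limit superior by at most one, and $D(m)$ falls below its limit inferior by at most one for every $m\in[p]$. This defines $\mu_p$, which does not depend on $m$. Lemma~\ref{lem:limit} and \eqref{eq:greedy} give (a). The same lemma and \eqref{eq:random} give the bound on degrees of freedom in (b). Since $2-\eta>1$ and $\log m\geq\alpha\log p$, they also give, for large $p$,
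\[
\liminf_nR(\rf_{k,m,p})\geq\frac{D(m)^2}{(q+2)k\ell}\geq\frac\alpha{q+2}\,k\log m.
\]
This proves (b) with $\kappa=\alpha/(q+2)$.\qed

\end{document}
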